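# Sharp Cycle Counts for Column-Action Methods in Fully Sampled Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract** The speed of a column-action method depends on the order in which it visits the pixels. We determine the speed of the best fixed ordering for $N\times N$ images, with $N$ a large power of two. We assume that $A^TA$ is uniformly positive definite and within bounded distance of the matrix of inverse pixel distances, which holds for finely sampled parallel-beam tomography with the strip model. With the best ordering, the number of cycles that the point method needs to halve every error in the energy norm is of exact order $\log^2N$ without relaxation, and $\log N$ with the best relaxation parameter. A single ordering, a raster scan in which sparse sets of pixels run ahead, is optimal up to a constant factor for all relaxation parameters. No admissible choice of weights, or of blocks with at most half of the pixels, gets below order $\log N$.

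**Keywords** Algebraic iterative reconstruction · Column-action methods · Gauss–Seidel · Ordering · Lower bounds

**Mathematics Subject Classification** 65F10 · 65R32

## 1 Introduction

Column-action methods reconstruct an image by correcting one pixel, or one block of pixels, at a time. Elfving, Hansen and Nikazad [3] placed them in a common framework, the block-column iteration (BCI), and proved convergence to a least squares solution. They point out that the iterates depend on the ordering of the unknowns [3, Remark 1]. They also explain why almost any two pixels interact in computed tomography: their sinograms cross [3, Appendix B]. This raises a question. For this particular dense matrix, how fast is the best ordering?

For row-action methods the importance of the ordering is well documented [5], [6]. For columns, Sauer and Bouman [10] gave a Fourier analysis of the raster scan and found that smooth errors decay slowly. Bounds for general matrices are due to Oswald [8] and, for a well-chosen ordering, to Oswald and Zhou [9]; see [11] for worst-case examples. For our matrices, [9, Theorem 4] guarantees that the error is halved in $O(N^2)$ cycles without relaxation and in $O(N)$ cycles with it. We know of no better published bound for a fixed ordering. Drawing each pixel independently at random takes only $O(1)$ cycles in the mean square sense [7]. We show that the true price of cyclic control is one logarithm.

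We consider the problem $\min_x\|Ax-b\|$, where the $n=N^2$ unknowns are indexed by the pixels $p=(p_1,p_2)\in\Omega=\{1,\dots,N\}^2$. The sinograms of $p$ and $q$ cross with relative slope $|p-q|$, so their inner product behaves like $1/|p-q|$. Put $H=A^TA$, $G_{pq}=1/|p-q|$ for $p\ne q$, and $G_{pp}=0$. Throughout we assume that, for a constant $\gamma$,

$$\|H-G\|\le\gamma,\qquad H\succeq\gamma^{-1}I,\tag{1}$$

and that $N\ge N_0(\gamma)$ is a power of two. The strip model satisfies (1) with $O(N)$ views of $O(N)$ rays each. Limited-angle and rank-deficient problems are not covered.

Let $k_*$ be the least number of cycles that halves every error $e$ in the energy norm $\|Ae\|$. For the point method with relaxation parameter $\omega\in(0,2)$ we prove that

$$\min_{\text{orderings}}k_*\ \asymp\ c+\frac{\log^2N}{c},\qquad c=\frac1\omega-\frac12,\tag{2}$$

uniformly in $\omega$. The minimum over $\omega$ is attained by underrelaxation, with $\omega\asymp1/\log N$. Two common orderings are far from optimal:

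| Ordering | $k_*$ for $\omega=1$ | $k_*$ for the best $\omega$ |
|---|---|---|
| best | $\asymp\log^2N$ | $\asymp\log N$ |
| raster | $\gtrsim N^{1/2}/\log N$ | $\gtrsim N^{1/3}$ |
| random, then fixed (probability $\ge0.99$) | $\asymp N^2$ | $\asymp N$ |

A cycle removes little energy from a smooth error, so a good ordering must turn smooth errors into rough ones. This resembles the enhancement of diffusion by mixing [2], and we borrow the resolvent approach used for that problem in [12].

Section 2 recalls the iteration and collects two tools. Section 3 proves the lower bound, also for block methods. Section 4 constructs the optimal ordering and treats the other two, and Section 5 concludes. The Appendix verifies (1).

We write $\ell=\log N$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|u\|_H^2=u^*Hu$. Vectors may be complex. The relation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $\gamma$ and on the fixed integer $\kappa$ of Section 4, and $\asymp$ means that both inequalities hold. An *absolute* constant depends on neither. For $u$ on $\Omega$ we put $\hat u(\xi)=\sum_pu(p)e^{-ip\cdot\xi}$, and integrals in $\xi$ are over $[-\pi,\pi]^2$. The vector $\nabla u$ lists the differences between adjacent pixels. For $h$ a power of two, the *dyadic squares* of side $h$ are the $h\times h$ squares that tile $\Omega$.

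## 2 The Iteration and Two Tools

### 2.1 Block-Column Iteration

Split the columns of $A$ into blocks $A_1,A_2,\dots$, in any order. Each cycle of BCI performs

$$x_i\leftarrow x_i+\omega_iM_iA_i^T(b-Ax),\qquad i=1,2,\dots,$$

always with the current $x$. We call the parameters *admissible* if $M_i$ is symmetric positive definite and $0<\omega_i<2/\|A_iM_iA_i^T\|$, and we always assume this. By [3, Proposition 1], a cycle multiplies the error by

$$W=I-B^{-1}H,$$

where $B$ is $\operatorname{blockdiag}((\omega_iM_i)^{-1})$ plus the strictly block lower triangular part of $H$. Admissibility says that $B+B^T-H\succ0$. Since

$$\|e\|_H^2-\|We\|_H^2=d^*(B+B^T-H)d,\qquad d=B^{-1}He,\tag{3}$$

we have $\|W\|_H<1$. By definition, $k_*=\min\{k:\|W^k\|_H\le1/2\}$.

In the *point method* the blocks are single pixels, $M_p=1/H_{pp}$ and $\omega_p=\omega$. Let $D=\operatorname{diag}(H)$, and let $T$ be $D/2$ plus the strictly lower triangular part of $H$ in the chosen ordering. Then

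$$B=cD+T,\qquad T+T^T=H,\qquad \gamma^{-1}I\preceq D\preceq\gamma I.$$

### 2.2 The Resolvent

Put $R=\max_{|\lambda|=1}\|(\lambda-W)^{-1}\|_H$, so that $R\ge1/2$. The next lemma is a discrete version of the cutoff argument in [12].

**Lemma 1** *We have $R/2\le k_*\le12R$.*

*Proof* First, $R\le\sum_{k\ge0}\|W^k\|_H\le2k_*$. Conversely, put $y_k=\min(k,2j-k)W^ke$ for $0\le k\le2j$, and $y_k=0$ otherwise. Then $y_{k+1}-Wy_k=\pm W^{k+1}e$ for $0\le k<2j$. Parseval's identity in $k$ gives

$$\tfrac23j^3\|W^{2j}e\|_H^2\le\sum_k\|y_k\|_H^2\le R^2\sum_k\|y_{k+1}-Wy_k\|_H^2\le2jR^2\|e\|_H^2 .$$

Taking $j=\lceil4R\rceil$ gives $k_*\le2j\le12R$. ∎

Let $Z=H^{-1}B=(I-W)^{-1}$, so that $\|Z\|_H\le R$. As $\lambda\neq1$ runs over the unit circle, $\zeta=1/(\lambda-1)$ runs over the line $\operatorname{Re}\zeta=-1/2$, and

$$(\lambda-W)^{-1}=\zeta Z(Z+\zeta)^{-1}=\zeta-\zeta^2(Z+\zeta)^{-1}.\tag{4}$$

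### 2.3 Discrete Sobolev Norms

Define a pair of dual norms on $\mathbb C^\Omega$, and a symmetric matrix $G_0$, by

$$\|u\|_-^2=u^*G_0u=\frac1{2\pi}\int\frac{|\hat u|^2}{|\xi|},\qquad\|f\|_+=\max_{u\ne0}\frac{|u^*f|}{\|u\|_-}.$$

Clearly $\|u\|_+\lesssim\|u\|\lesssim\|u\|_-$. The matrix $G_0$ is the restriction to $\Omega$ of the convolution with symbol $2\pi/|\xi|$, so $\|\nabla G_0u\|\lesssim\|u\|$. The Appendix shows that $\|G-G_0\|\lesssim1$. Hence (1) gives

$$\|H-G_0\|\lesssim1,\qquad\|u\|_H\asymp\|u\|_-\asymp\|Hu\|_+,\qquad\|\nabla Hu\|\lesssim\|u\|.\tag{5}$$

We also need the standard description of $\|\cdot\|_+$ by differences. Put $[f]^2=\sum_{p\ne q\in\Omega}|f(p)-f(q)|^2/|p-q|^3$.

**Lemma 2** *With absolute constants, $\|f\|_+^2\lesssim\int|\xi||\hat F|^2$ for every finitely supported extension $F$ of $f$ to $\mathbb Z^2$, and*

$$\|\nabla f\|^2\le[f]^2\lesssim\|f\|_+^2\lesssim[f]^2+\|f\|^2/N.\tag{6}$$

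*Proof* The first claim is the Cauchy–Schwarz inequality. Since $\sum_{z\ne0}|e^{iz\cdot\xi}-1|^2|z|^{-3}\asymp|\xi|$, the integral $\int|\xi||\hat F|^2$ is comparable to the sum $[F]^2$ taken over all of $\mathbb Z^2$.

Write $f=G_0u$. Then $f$ has an extension with transform $2\pi\hat u/|\xi|$, whose differences are square summable. Thus $[f]\lesssim\|u\|_-=\|f\|_+$.

For the last inequality, reflect $f$ evenly to a square of side $3N$. Folding back does not increase distances, so the sum $[f]^2$ grows by a bounded factor. Now multiply by an $O(1/N)$-Lipschitz cutoff that equals one on $\Omega$ and vanishes outside the larger square. This adds $O(\|f\|^2/N)$, because $\sum_{z\ne0}\min(1,|z|^2/N^2)|z|^{-3}\lesssim1/N$. ∎

## 3 A Lower Bound for Every Ordering

### 3.1 Cutting the Image in Two

Partway through a cycle, the image is divided into visited and unvisited pixels. Let $P_E$ denote multiplication by the indicator $1_E$ of a set $E\subset\Omega$. For straight cuts, a logarithmic loss in these norms is familiar from substructuring [1]. We need it for a cut of arbitrary shape. We begin with a discrete form of the known fact that indicator functions just fail to have half a derivative in $L^2$.

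**Lemma 3** *Let $Q$ be a square whose side $\nu\ge2$ is a power of two, and suppose that $1/8\le|E\cap Q|/|Q|\le7/8$. Then*

$$\sum_{p\in Q\cap E}\ \sum_{q\in Q\setminus E}|p-q|^{-3}\gtrsim\nu\log\nu .$$

*Proof* For a power of two $h<\nu$, cut $Q$ into cells of side $h$. Let $d(C,C')$ be the probability that $E$ separates two independent uniform pixels of the cells $C$ and $C'$. This function satisfies the triangle inequality, and its mean over all pairs of cells is at least $7/32$.

Join each pair of cells by a path along a row and then a column; if $C=C'$, go to a neighbor and back. Each adjacent pair is used by $O((\nu/h)^3)$ of the $(\nu/h)^4$ paths. Hence the sum of $d$ over adjacent cells is $\gtrsim\nu/h$. So $E$ separates $\gtrsim\nu h^3$ pairs of pixels at distance at most $3h$. Multiply by $h^{-3}$ and sum over $h$. ∎

**Proposition 1** *If $n/4\le|E|\le3n/4$, then $\|P_E\|_H\gtrsim\ell$.*

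*Proof* By (5) and duality, it suffices to find $f\neq0$ with $\|P_Ef\|_+\gtrsim\ell\|f\|_+$.

Choose powers of two $\nu\asymp N^{1/2}$ and $h\asymp N^{2/3}$. A *window* is a square made of four dyadic squares of side $\nu/2$, so each pixel lies in at most four windows. Call a window *black* if $E$ fills more than $7/8$ of it, *white* if $E$ fills less than $1/8$, and *grey* otherwise. A black and a white window cannot overlap, since $E$ would fill both more and less than half of a common quarter.

Suppose that at least $N^{0.6}$ windows are grey. Then Lemma 3 and (6) give $\|1_E\|_+^2\gtrsim N^{1.1}$, while $\|1_\Omega\|_+^2\lesssim N$, and we take $f=1_\Omega$. From now on assume that there are fewer.

*A long chain of grey windows.* Call the $\asymp N^{2/3}$ dyadic squares of side $h$ *tiles*. All but a fraction $o(1)$ of them contain no grey window. In such a tile all windows have one color, which we assign to the tile. By the bounds on $|E|$, each color is carried by at least a tenth of the tiles.

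Pick a black and a white tile independently and uniformly. The tile in the row of the first and the column of the second has a color with probability $1-o(1)$. Therefore some black tile and some white tile lie in a common row or column.

Consider the rectangle formed by these two tiles and those between them. Its windows form a rectangular array, black at one end and white at the other. No chain of overlapping non-grey windows joins the two ends. The Hex theorem [4] implies that if a rectangular array is divided into two classes, then the first class joins the two ends or the second joins the other two sides, diagonal steps being allowed. So a chain of overlapping grey windows crosses the rectangle. Remove its loops, and let $\Sigma$ be the union of $h/\nu$ consecutive windows.

*The test function.* For a power of two $t\in[\nu,h]$, put $f_t=(1-\operatorname{dist}(\cdot,\Sigma)/t)_+$ on $\mathbb Z^2$. The chain is covered by $O(h/t)$ discs of radius $t$. Hence $\|f_t\|^2\lesssim ht$ and $\|\nabla f_t\|^2\lesssim h/t$ on $\mathbb Z^2$, and for $t\le t'$,

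$$\int|\xi||\hat f_t||\hat f_{t'}|\lesssim\|f_t\|\,\|\nabla f_{t'}\|\lesssim h\,(t/t')^{1/2}.$$

Let $f$ be the mean of these $\asymp\ell$ functions, restricted to $\Omega$. By Lemma 2, $\|f\|_+^2\lesssim h/\ell$. Since $f=1$ on $\Sigma$, Lemma 3 and (6) give $\|P_Ef\|_+^2\gtrsim(h/\nu)\,\nu\log\nu\asymp h\ell$. ∎

### 3.2 Consequences for the Iteration

For the point method put $\tau=\|H^{-1}T\|_H$. This number depends on the ordering but not on $\omega$.

**Lemma 4** *The point method satisfies $k_*\gtrsim c+\tau^2/c$.*

*Proof* The operator $H^{-1}T-\frac12$ is skew-adjoint in the $H$-inner product. So there are $u$ and $\zeta$ with

$$\|u\|_H=1,\qquad H^{-1}Tu=-\zeta u,\qquad\operatorname{Re}\zeta=-\tfrac12,\qquad|\zeta|=\tau.$$

Then $\|(Z+\zeta)u\|_H=c\|H^{-1}Du\|_H\lesssim c$, and (4) gives $R+\tau\gtrsim\tau^2/c$. Moreover, $R\ge\|Z\|_H\ge|c\,u^*Du-\zeta|\ge\tau$, and $\|Z\|_H\ge B_{pp}/H_{pp}>c$. Now use Lemma 1. ∎

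**Theorem 1** *Assume (1), and let $N\ge N_0(\gamma)$ be a power of two.*

(i) *Every BCI method with admissible parameters and blocks of at most $n/2$ pixels has $k_*\gtrsim\log N$.*

(ii) *For every ordering and every $\omega\in(0,2)$, the point method has $k_*\gtrsim c+(\log N)^2/c$.*

*Proof* Let $E$ be a union of leading blocks with $n/4\le|E|\le3n/4$. For a real vector $v$ put $u=P_Ev$. Since $B$ is block lower triangular and $B+B^T\succeq H$,

$$\tfrac12\|u\|_H^2\le u^TBu=u^TBv\le\|Z\|_H\|u\|_H\|v\|_H .$$

Thus $\|P_E\|_H\le2\|Z\|_H\le4k_*$, and (i) follows from Proposition 1. For the point method, the same argument with $T$ in place of $B$ gives $\tau\gtrsim\ell$. Lemma 4 then gives (ii). ∎

## 4 Construction and Analysis of an Optimal Ordering

### 4.1 A Raster Scan with Scouts

We scan the image row by row, but let some pixels run ahead of the scan line. The sparser a family of such pixels is, the further ahead it runs. Fix an integer $\kappa\ge2$.

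**Algorithm BCI-S: Point Method with Scouts**

> For $m=2,4,8,\dots$, call $p$ a *scout of level* $m$ if $p_2$ is an odd multiple of $m$ and $p_1$ is a multiple of $m$.
>
> Give it the *lead* $r(p)=\kappa m^2$ if $p_1/m$ is even, and $r(p)=(\kappa+1)m^2$ if $p_1/m$ is odd.
>
> Give all other pixels level $1$ and lead $0$.
>
> Sort the pixels by increasing *key* $p_2-r(p)$, breaking ties arbitrarily.
>
> Run the point method, with this ordering in every cycle.

Each pixel is still updated once per cycle, and the ordering depends on neither $A$ nor $\omega$. Note that the pixels of level $m$ lie in $m\mathbb Z^2$.

### 4.2 The Size of the Triangular Part

With $w=p_2-q_2$, define matrices $T_0$, $J$ and $Y$ by

$$(T_0)_{pq}=G_{pq}1_{\{w>0\}},\qquad J_{pq}=G_{pq}1_{\{0<w\le r(p)\}},\qquad T=T_0-J+J^T+Y.\tag{7}$$

**Lemma 5** *We have $\|Y\|\lesssim\ell$.*

*Proof* Triangular truncation increases the spectral norm by a factor $O(\log n)$, see [8]. So the contribution of $H-G$ to $T$ has norm $O(\ell)$, and we may replace $H$ by $G$.

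Let $r=r(p)$ and $r'=r(q)$. Pixel $q$ precedes $p$ if $w>r-r'$, and follows it if $w<r-r'$. The entry of $T_0-J+J^T$ is $G_{pq}$ if $w>r$ or $-r'\le w<0$, and zero otherwise. Hence $|Y_{pq}|\le G_{pq}$, and $Y_{pq}=0$ unless

$$w\in[r-r',r]\cup[-r',0]\quad(\text{if }r'\le r),\qquad w\in[0,r]\cup[-r',r-r']\quad(\text{if }r\le r').$$

These intervals have length $\min(r,r')$. By symmetry it suffices to treat the entries for which the level $m$ of $p$ is at least the level $m'$ of $q$. The intervals then have length $O(m'^2)$.

For the entries with $|p-q|<m$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{|q-p|<m}G_{pq}|u(q)|\Big)^2\lesssim\ell\sum_{|q-p|<m}|u(q)|^2 .$$

Each $q$ occurs for at most four pixels $p$ of each of the $O(\ell)$ levels. So this part has norm $O(\ell)$.

The other entries are at most $2/(m+|p_1-q_1|)$. Fix $m$ and $m'$. For given $p$, the pixel $q$ lies in one of $O(m')$ image rows, and each contributes $O(\ell/m')$ to $\sum_q|Y_{pq}|$. For given $q$, the pixel $p$ lies in one of $O(1+m'^2/m)$ image rows, and each contributes $O(\ell/m)$ to $\sum_p|Y_{pq}|$. The block with levels $(m,m')$ thus has row sums $O(\ell)$ and column sums $O(\ell m'/m)$. By Schur's test its norm is $O(\ell\sqrt{m'/m})$. The levels are powers of two, so a second application of Schur's test, to the matrix of block norms, gives $O(\ell)$. ∎

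For $T_0$ and $J$ we use Fourier analysis. For $w\ge1$, the transform of $z_1\mapsto(z_1^2+w^2)^{-1/2}$ on $\mathbb Z$ is

$$\Gamma(\xi_1,w)=2\sum_{j\in\mathbb Z}K_0(|\xi_1+2\pi j|\,w).$$

The Bessel function $K_0$ is positive, decreasing and convex, with $K_0(t)\lesssim e^{-t}\log(2+1/t)$ and $t(K_0(t)+|K_0'(t)|)\lesssim e^{-t/2}$. So $\Gamma$ is positive, decreasing and convex in $w$, and

$$\Gamma\lesssim e^{-w|\xi_1|}\log\Big(2+\frac1{w|\xi_1|}\Big),\qquad|\xi_1|\Gamma+|\partial_w\Gamma|\lesssim\frac{e^{-w|\xi_1|/2}}{w}.\tag{8}$$

We also use Abel's inequality: if $a_w\ge0$ is decreasing, then $|\sum_{w=w_0}^{w_1}a_we^{-iw\xi_2}|\lesssim a_{w_0}/|\xi_2|$.

Next we record how to restrict a convolution to $m\mathbb Z^2$. For $\xi\in[-\pi/m,\pi/m]^2$ and $-m/2<j_1,j_2\le m/2$, let $\xi^j$ be $\xi+2\pi j/m$ reduced modulo $2\pi$. Then $|\xi^j_i|\ge|j_i|/m$ for $i=1,2$. The aliasing formula reads

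$$\sum_{s\in m\mathbb Z^2}|f(s)|^2=\frac1{(2\pi m)^2}\int_{[-\pi/m,\pi/m]^2}\Big|\sum_j\hat f(\xi^j)\Big|^2 .$$

Let $\hat f=\mu\hat u$. Separate the term $j=0$ and apply the Cauchy–Schwarz inequality to the others. With an absolute constant,

$$\sum_{s\in m\mathbb Z^2}|f(s)|^2\lesssim\frac1{m^2}\int|\mu\hat u|^2+\alpha_m\|u\|_-^2,\qquad\alpha_m=\sup_\xi\frac1{m^2}\sum_{j\ne0}|\xi^j||\mu(\xi^j)|^2.\tag{9}$$

**Lemma 6** *We have $\|T_0u\|_++\|Ju\|\lesssim\ell\|u\|_-$ and $\|J^Tu\|_+\lesssim\ell\|u\|$. Consequently $\tau\lesssim\ell$.*

*Proof* The kernel $|z|^{-1}1_{\{0<z_2\le r\}}$ has the symbol $\sigma_r=\sum_{w=1}^r\Gamma(\xi_1,w)e^{-iw\xi_2}$. By (8), $\sum_w\Gamma\lesssim1/|\xi_1|$. Together with Abel's inequality and the bound $|\sigma_r|\le r\,\Gamma(\xi_1,1)$, this gives

$$|\sigma_r(\xi)|\lesssim\log(2+1/|\xi_1|)\,\min(r,1/|\xi|).$$

Set these symbols to zero for $|\xi_1|<N^{-3}$. This changes the entries of $T_0$ and $J$ by $O(\ell N^{-3})$, and the matrices by $O(1)$ in norm, which is harmless. The logarithm is now $O(\ell)$. The case $r=N$ gives the bound for $T_0$.

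For $J$, apply (9) to each level with its two leads $r\asymp m^2$. The first terms add up to $O(\ell^2\|u\|_-^2)$, because $\sum_mm^{-2}\min(m^4,|\xi|^{-2})\lesssim1/|\xi|$.

In $\alpha_m$, the indices with $j_1=0$ contribute $O(\ell^2m^{-1}\log m)$. For the others, bound the squared logarithm by $C(m/|j_1|)^{1/4}$. Their contribution is then

$$\lesssim m^{-3/4}\sum_{j_1\ne0}|j_1|^{-3/4}\sum_{j_2}(1+|j_2|)^{-1/2}\lesssim1 .$$

Hence $\sum_m\alpha_m\lesssim\ell^2$, which proves the bound for $J$. The bound for $J^T$ is its dual. Finally, (7) and Lemma 5 give $\|Tu\|_+\lesssim\ell\|u\|_-$, so $\tau\lesssim\ell$ by (5). ∎

### 4.3 Links Between Scouts

Let $s$ be a scout of level $m$ with $s_1/m$ even. We *link* it to $s+(m^2,0)$ and to $s+(-m,m^2)$, whenever these lie in $\Omega$. Both are scouts of level $m$ with the same key as $s$; this is why each level has two leads. Put

$$\mathcal L(F)=\sum_{\text{links }(s,s')}|F(s)-F(s')|^2 .$$

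We apply this to

$$F=(T_0-J)u,\qquad\text{that is,}\qquad F(p)=\sum_{q_2<p_2-r(p)}\frac{u(q)}{|p-q|}.\tag{10}$$

At the two ends of a link, the sum runs over the same pixels, and these are about $\kappa$ link lengths away or more. So the two values are close.

**Lemma 7** *The function (10) satisfies $\mathcal L(F)\le C\kappa^{-1}\|u\|_-^2$, with $C$ absolute.*

*Proof* All constants in this proof are absolute. Fix a level $m$ and one of its two link vectors $a$, and put $r=\kappa m^2$. Then $F(s+a)-F(s)$ is the value at $s$ of a convolution of $u$ with symbol

$$\mu=(e^{ia_1\xi_1}-1)\sum_{w>r}\Gamma(\xi_1,w+a_2)e^{-iw\xi_2}-\sum_{w>r}\big(\Gamma(\xi_1,w)-\Gamma(\xi_1,w+a_2)\big)e^{-iw\xi_2}.$$

Both series have nonnegative decreasing coefficients. By (8), their terms, including the prefactor, are $O(m^2w^{-1}e^{-w|\xi_1|/2})$. By direct summation or Abel's inequality, the part with $w>w_0$ is therefore $O(m^2e^{-w_0|\xi_1|/2}/(w_0|\xi|))$. Take $w_0=\max(r,\lceil1/|\xi|\rceil)$ and add the earlier terms in absolute value. This gives

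$$|\mu(\xi)|\lesssim m^2e^{-r|\xi_1|/2}\log\Big(1+\frac1{r|\xi|}\Big).$$

The claim now follows from (9), because

$$\sum_mm^2\log^2\Big(1+\frac1{\kappa m^2|\xi|}\Big)\lesssim\frac1{\kappa|\xi|},\qquad\alpha_m\lesssim\frac1{\kappa^2m}\sum_{j\ne0}\frac{e^{-|j_1|}}{|j|}\lesssim\frac{\log m}{\kappa^2m}.\qquad∎$$

The links are sparse, but together with the grid edges they control $\|\cdot\|_+$ without any logarithmic loss. Let $m_*$ be the largest power of two with $m_*^2\le N$. Since $\kappa m_*^2\ge N$, the function (10) vanishes at the scouts of level $m_*$.

**Lemma 8** *Every $F$ that vanishes at the scouts of level $m_*$ satisfies $\|F\|_+^2\le C(\|\nabla F\|^2+\mathcal L(F))$, with $C$ absolute.*

*Proof* Let $F_Q$ be the mean of $F$ on $Q$. Let $V_h=\sum|F_Q-F_{Q'}|^2$, summed over the pairs of dyadic squares of side $h$ with a common edge. Summing differences along straight paths from $Q$ to $Q'$ gives $V_h\lesssim\|\nabla F\|^2$. Averaging over $Q\times Q'$ gives $V_h\lesssim[F]^2/h$. Use the smaller bound for each $h$. By (6),

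$$\sum_hh^{1/2}V_h\lesssim\|\nabla F\|\,\|F\|_+ .$$

*From scouts to means.* Let $Q_h(s)$ be the dyadic square of side $h$ that contains $s$. For a scout of level $m\le m_*$ put $Q(s)=Q_{2m}(s)$. By telescoping and the Cauchy–Schwarz inequality,

$$|F(s)-F_{Q(s)}|^2\lesssim\sum_{h\le m}h^{1/2}|F_{Q_h(s)}-F_{Q_{2h}(s)}|^2 .$$

A square of side $h$ contains at most one scout of level $\ge h$. Summing over the scouts of all levels up to $m_*$ therefore gives

$$X:=\sum_s|F(s)-F_{Q(s)}|^2\lesssim\sum_hh^{1/2}V_h\lesssim\|\nabla F\|\,\|F\|_+ .\tag{11}$$

*Using the links.* Let $2\le m\le m_*$. Each dyadic square of side $2m$ contains exactly one scout of level $m$ with $s_1/m$ even. Its links end in the translates of this square by $(m^2,0)$ and $(0,m^2)$. A dyadic square of side $m^2$ consists of $m^2/4$ such squares, so

$$m^2V_{m^2}\le4\sum_{\text{links of level }m}|F_{Q(s)}-F_{Q(s')}|^2 .$$

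Put $h_*=m_*^2$. In the same way, the hypothesis gives $h_*\sum_Q|F_Q|^2\le4X$, where $Q$ runs over the dyadic squares of side $h_*$. Hence

$$S:=\sum_{h=1,4,16,\dots,h_*}hV_h+h_*\sum_Q|F_Q|^2\lesssim\|\nabla F\|^2+\mathcal L(F)+X.\tag{12}$$

*From means to the norm.* Now let $h$ and $h'$ run over $1,4,\dots,h_*$, and let $F_h$ be $F$ averaged on the dyadic squares of side $h$. By orthogonality, $\|F-F_h\|^2\lesssim\sum_{h'<h}h'^2V_{h'}$. The pairs with $h\le|p-q|<4h$ contribute $O(h^{-1}\|F-F_h\|^2+hV_h)$ to $[F]^2$. These ranges cover all pairs, since $h_*\ge N/2$. Hence $[F]^2\lesssim S$, and also

$$\|F\|^2/N=(\|F-F_{h_*}\|^2+\|F_{h_*}\|^2)/N\lesssim S.$$

By (6), (11) and (12), $\|F\|_+^2\lesssim\|\nabla F\|^2+\mathcal L(F)+\|\nabla F\|\|F\|_+$, which implies the claim. ∎

### 4.4 Convergence Analysis

The last two lemmas combine to show that $Tu$ is rough when $u$ is smooth.

**Proposition 2** *There is an absolute constant $\kappa_0\ge2$ such that, for fixed $\kappa\ge\kappa_0$,*

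$$\|Tu\|_+\lesssim\|\nabla Tu\|+\ell\|u\|\qquad\text{for all }u.$$

*Proof* Let $F$ be as in (10). By Lemmas 5 and 6, $\|Tu-F\|_+\lesssim\ell\|u\|$. By (6), the same bound holds for $\|\nabla(Tu-F)\|$. Lemmas 7 and 8 then give

$$\|Tu\|_+\le C_0\kappa^{-1/2}\|u\|_-+C(\|\nabla Tu\|+\ell\|u\|),$$

where $C_0$ is absolute. From $u^*Hu=2\operatorname{Re}u^*Tu$ and $\|H-G_0\|\lesssim1$ we get $\|u\|_-\le2\|Tu\|_++C\|u\|$. Insert this above. If $\kappa\ge16C_0^2$, the term $\|Tu\|_+$ on the right can be absorbed. ∎

**Theorem 2** *Assume (1), let $N\ge N_0(\gamma)$ be a power of two, and fix an integer $\kappa\ge\kappa_0$. For every $\omega\in(0,2)$, Algorithm BCI-S has*

$$k_*\asymp c+\frac{\log^2N}{c},\qquad c=\frac1\omega-\frac12 .$$

*In particular, (2) holds.*

*Proof* The lower bound is Theorem 1. Put $\eta=(c+\ell)^2/c$, so that $c+\ell\le\eta\asymp c+\ell^2/c$. By Lemma 1 it suffices to prove $R\lesssim\eta$.

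Lemma 6 gives $\|Z\|_H\lesssim c+\ell$. If $\lambda=1$, the resolvent is $Z$. If $|\zeta|\ge2\|Z\|_H$, the first expression in (4) has norm at most $2\|Z\|_H$. It remains to treat $\operatorname{Re}\zeta=-1/2$ with $|\zeta|\lesssim c+\ell$.

Let $(Z+\zeta)u=y$ with $\|y\|_H=1$. This means that

$$cDu+Tu+\zeta Hu=Hy.\tag{13}$$

Multiply by $u^*$ and take real parts. The terms with $T$ and $\zeta H$ cancel, and we obtain $c\|u\|^2\lesssim\|u\|_H$.

Next apply $\nabla$ to (13). By (5) and (6), $\|\nabla Tu\|\lesssim1+(c+\ell)\|u\|$. By Proposition 2, the same bound holds for $\|Tu\|_+$. Using (13) once more,

$$|\zeta|\|u\|_H\asymp\|\zeta Hu\|_+\lesssim1+(c+\ell)\|u\|\lesssim1+(\eta\|u\|_H)^{1/2}.$$

Thus $U=|\zeta|^2\|u\|_H$ satisfies $U\lesssim|\zeta|+(\eta U)^{1/2}$, and so $U\lesssim\eta$. The second expression in (4) now gives $\|(\lambda-W)^{-1}y\|_H\le|\zeta|+U\lesssim\eta$. ∎

*Remark 1* The error is reduced by a factor $\varepsilon$ within $k_*\lceil\log_2(1/\varepsilon)\rceil$ cycles, and the spectral radius of $W$ is at most $2^{-1/k_*}$. Our lower bounds concern $k_*$ and make no claim about the spectral radius.

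### 4.5 Two Other Orderings

By a *raster ordering* we mean one that visits the rows consecutively, with any order inside each row.

**Proposition 3** *Assume (1), let $N\ge N_0(\gamma)$ be a power of two, and consider the point method.*

(i) *A raster ordering has $k_*\gtrsim N^{1/3}$ for every $\omega$, and $k_*\gtrsim N^{1/2}/\log N$ for $\omega=1$.*

(ii) *Every ordering has $k_*\lesssim c+N^2/c$. With probability at least $0.99$, a uniformly random ordering, kept fixed over the cycles, has $k_*\asymp c+N^2/c$ for all $\omega$.*

*Proof* (i) The proof of Lemma 5, with all levels equal to one and all leads zero, gives $\|T-T_0\|\lesssim\ell$. Hence

$$M:=B-H/2=K+P,\qquad K=(T_0-T_0^T)/2,\qquad\|P\|\lesssim c+\ell.$$

By (8), the symbol of $K$ is bounded by $|\xi_2|\sum_ww\Gamma\lesssim|\xi_2|/\xi_1^2$.

For an integer $1\le\nu\le N/3$, let $\varphi$ take the values $1,-2,1$ on three consecutive intervals of length $\nu$, and zero elsewhere. Put $u(p)=\varphi(p_1)\sin^2(\pi p_2/N)$. We have $|\hat\varphi|\lesssim\min(\nu^3\xi_1^2,1/|\xi_1|)$. The second factor, extended by zero, has second differences $O(N^{-2})$. Therefore

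$$\int|\xi_1|^\alpha|\xi_2|^\beta|\hat u|^2\lesssim\nu^{-\alpha}N^{-\beta}\|u\|^2\qquad(-4\le\alpha\le\tfrac12,\ \ 0\le\beta\le4).$$

In particular $\int|\xi|^{1/2}|\hat u|^2\lesssim\nu^{-1/2}\|u\|^2$, so Jensen's inequality gives $\|u\|_-^2\gtrsim\nu\|u\|^2$. Also $\|Ku\|_+^2\lesssim\int|\xi|\xi_2^2\xi_1^{-4}|\hat u|^2\lesssim\nu^3N^{-2}\|u\|^2$. After normalizing so that $\|u\|_H=1$, we have $\|u\|\lesssim\nu^{-1/2}$ and $\|Ku\|_+\lesssim\nu/N$.

Let $v=M^{-T}Hu$. By (4) with $\zeta=-1/2$ and duality, $\|v\|_H\lesssim R$. The symmetric part of $M$ is $cD$, so $c\|v\|^2\lesssim v^THu\lesssim R$. With $\eta=(c+\ell)^2/c$ as before,

$$1=v^TKu+v^TPu\lesssim R\nu/N+(R\eta/\nu)^{1/2}.$$

If $\eta\le N/100$, the choice $\nu=\lceil(N\eta)^{1/2}\rceil$ gives $R\gtrsim(N/\eta)^{1/2}$. For larger $\eta$ this bound is trivial. It settles the case $\omega=1$. Theorem 1 gives $R\gtrsim\eta$, and so $R^3\gtrsim N$ for every $\omega$.

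(ii) The row sums of $G$ are $O(N)$, so $\|T\|\lesssim N$ for every ordering. In (3) we then have $\|e\|_H\asymp\|Bd\|_+\lesssim(c+N)\|d\|$, while the right-hand side is $\asymp c\|d\|^2$. Thus $1-\|W\|_H^2\gtrsim c/(c+N)^2$, which gives the upper bound.

Let $\chi_1,\chi_2,\chi_3$ be the indicators of the first three quarters of a random ordering. Put $u=\chi_1-\chi_2$ and $v=\chi_2-\chi_3$. The entries of $u$ are exchangeable and sum to zero, so $\mathbb E\,u(p)u(q)\le0$ for $p\ne q$. Thus $\mathbb E\,u^TGu\le0$ and $\mathbb E\|u\|_H^2\le\gamma N^2$. The same holds for $v$. By Markov's inequality, $\|u\|_H+\|v\|_H\lesssim N$ with probability at least $0.99$. On this event,

$$v^T(T-T^T)u=\chi_2^TH\chi_3+\chi_1^THv\gtrsim N^3,$$

since the first term is $\gtrsim N^3$ and the second is $O(N^{5/2})$. Hence $\tau\gtrsim N$, and Lemma 4 applies. ∎

## 5 Conclusion

Under assumption (1), we determined the cycle count of the best pixel ordering up to a constant factor, for every relaxation parameter. A logarithm is unavoidable, because each cycle must cut the image in two. Sparse scouts that run ahead of a raster scan, combined with mild underrelaxation, remove every other loss.

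The results are asymptotic. We have not computed $\kappa_0$ or tested the ordering numerically, and for the raster scan we have proved only lower bounds beyond the general estimate. The corresponding question for few-view and limited-angle data remains open.

## Appendix: The Normal Matrix of the Strip Model

Let $f$ be the function on $\mathbb R^2$ that equals $u(p)$ on the unit square centered at $p\in\Omega$ and vanishes elsewhere. Let $\mathcal R_\theta f$ be its projection at angle $\theta$. By the Fourier slice theorem,

$$\mathcal E(u):=\int_0^\pi\|\mathcal R_\theta f\|_{L^2}^2\,d\theta=\frac1{2\pi}\int_{\mathbb R^2}\frac{|\hat f|^2}{|\xi|}=\iint\frac{f(x)\overline{f(y)}}{|x-y|}\,dx\,dy .$$

By the last expression, the matrix of $\mathcal E$ has a constant diagonal and off-diagonal entries $G_{pq}+O(|p-q|^{-3})$. So it is within $O(1)$ of $G$ in norm.

Next, $\hat f=\hat u\hat\chi$, where $\chi$ is the indicator of the unit square. On $[-\pi,\pi]^2$ we have $\sum_j|\hat\chi(\xi+2\pi j)|^2=1$, $|\hat\chi|^2=1-O(|\xi|^2)$ and $|\hat\chi|\gtrsim1$. Periodizing the middle expression gives $\mathcal E(u)=\|u\|_-^2+O(\|u\|^2)$ and $\mathcal E(u)\gtrsim\|u\|^2$. In particular $\|G-G_0\|\lesssim1$.

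Now take $N_\theta$ angles $\theta_j=j\pi/N_\theta$, and detector bins of width $\delta$ that cover each projection. In the strip model, an entry of $A$ is the area common to a pixel and a strip. We multiply all entries by $(\pi/(N_\theta\delta))^{1/2}$, which does not affect the iteration matrix of the point method. If $\Pi$ denotes averaging over the bins, then

$$\|Au\|^2=\frac\pi{N_\theta}\sum_j\|\Pi\mathcal R_{\theta_j}f\|_{L^2}^2 .$$

Let $e_\theta=(\cos\theta,\sin\theta)$, and let $0\le\psi(\sigma)\le1$ be a weight. The error of a Riemann sum is at most the step length times the total variation. So replacing the integral over $\theta$ in $\int_0^\pi\!\int_{\mathbb R}\psi(\sigma)|\hat f(\sigma e_\theta)|^2\,d\sigma\,d\theta$ by its Riemann sum causes an error of at most

$$\frac{2\pi}{N_\theta}\int_{\mathbb R^2}|\hat f|\,|\nabla\hat f|\lesssim\frac N{N_\theta}\|u\|^2 .$$

With $\psi=1$, this controls the effect of the finite number of angles. For the bins, Poincaré's inequality applied to the frequencies below $1/\delta$ gives $\|g-\Pi g\|_{L^2}^2\lesssim\int\min(1,\delta|\sigma|)|\hat g|^2\,d\sigma$. With $\psi=\min(1,\delta|\sigma|)$, the double integral is $O(\delta\|u\|^2)$. Since $\Pi$ is an orthogonal projector, we obtain

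$$\big|\,\|Au\|^2-\mathcal E(u)\big|\lesssim(\delta+N/N_\theta)\|u\|^2 .$$

All constants here are absolute. Hence (1) holds with an absolute $\gamma$ whenever $\delta+N/N_\theta$ is below a certain absolute constant. If a Tikhonov term $\alpha^2\|x\|^2$ with fixed $\alpha>0$ is added to the scaled problem, it suffices that $\delta+N/N_\theta$ is bounded.
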